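# Why Four Agentive Permissions? A Classification in One-Step STIT Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi distinguished four forms of agentive permission in possibly non-deterministic transition systems. This paper asks whether the list is complete, for finitely many agents and for modalities that look one step ahead. We call a modality a weak permission if it is monotone and distributes over unions of sets of permitted actions, and a strong permission if it is anti-monotone and distributes over intersections. Every permission expressible with individual STIT operators and the agent's own norms turns out to be definable through the four forms. No three monotone or anti-monotone unary forms per agent can replace them. We also determine exactly which choices of coalition operators and of other agents' norms admit a finite list.

## 1 Introduction

Two farms pump water from one aquifer. The village well runs dry if together they take more than 10 units a day, and the pump of the second farm delivers at most 6 units. If the first farm takes 3 units, the well keeps its water whatever the second farm does. This action ***ensures*** the outcome. If it takes 7 units, the well may or may not keep its water. This action only ***admits*** of the outcome. Following Shi [2024], we can make four kinds of statement about the licence of the first farm:

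> (WA) *Some permitted amount admits of water in the well.*
>
> (WE) *Some permitted amount ensures water in the well.*
>
> (SA) *Every amount that admits of water in the well is permitted.*
>
> (SE) *Every amount that ensures water in the well is permitted.*

The first two are weak permissions and the last two are strong permissions. Shi axiomatised the four forms and proved that none is definable through the other three. These results do not explain why the list should stop at four, and it is easy to continue it:

> (N) *Some permitted amount keeps water in the well provided that the second farm respects its own licence.*
>
> (C) *Some permitted amount is part of a joint plan of the two farms that ensures water in the well.*
>
> (R) *Whatever the second farm takes, some permitted amount could leave water in the well.*

Each of these statements has a new ingredient. Statement (N) mentions the norms of another agent, (C) mentions a coalition, and (R) need not be witnessed by a single permitted action. Even without such ingredients one might expect further forms. With two agents, STIT logic already has infinitely many inequivalent ways of relating an action to one proposition.

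We show that four is nevertheless the right number. All results concern finitely many agents, possibly non-deterministic systems, and modalities that look one step ahead. Permissions are defined by two semantic laws (Section 3). There are three contributions.

First, we give a normal form for all permissions expressible with individual STIT operators and the agent's own norms. Each of them is definable through the four forms (Section 4).

Second, we prove that no three monotone or anti-monotone unary forms per agent have the expressive power of these four, even if they are chosen outside STIT logic (Section 5).

Third, we classify the STIT languages by their coalitions and deontic constants, according to whether the four forms suffice, another finite list suffices, or no finite list does (Section 6). With at least two agents, adding any one of the ingredients of (N), (C), and (R) to the full individual language rules out every finite list.

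## 2 Literature Review and Discussion of Notions

Let $d$ say that the norms are respected. The reduction of Anderson [1967] and Kanger [1971] expresses weak permission as $\Diamond(d\wedge\varphi)$, and van Benthem [1979] expresses strong permission as $\Box(\varphi\to d)$. Shi [2024] obtains the four forms by inserting "ensures $\varphi$" and "admits of $\varphi$" into these patterns, and translates them into STIT logic [Belnap and Perloff, 1988; Horty, 2001]. In that paper, weak permissions are those that are monotone in $\varphi$, and strong permissions are those that are anti-monotone.

We keep this as our first law. Our second law holds for the two patterns whichever $d$-free notion of agency is inserted into them: the first pattern distributes over disjunctions in $d$, and the second over conjunctions. We impose only the laws, and not the syntactic patterns.

The question is one of expressive completeness. Its models are the theorem of Kamp [1968] for linear time and the result of Rabinovich and Maoz [2001] that CTL$^*$ has no finite basis of modalities. Within STIT theory, Xu [1995] studied the number of modalities of a single agent. Two-agent STIT logic is the product $\mathsf{S5}^2$ [Balbiani *et al.*, 2008], which is not locally finite [Henkin *et al.*, 1971, Theorem 2.1.11]. Hence our finiteness results do not follow from finiteness of the language.

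Additive modal formulae were studied by van Benthem [1998] and Dvorkin [2026b]. In a given modal logic, a monotone formula need not be equivalent to a positive one [Dvorkin, 2026a], so we argue semantically.

Some of our tools are familiar. Treating a unary modality as a property of one-step structures over two truth values comes from coalgebraic logic [Schröder, 2008]. Definition 6 adapts bounded morphisms, and Lemma 1 is in the spirit of the truth set arguments used by Shi. Our power profiles record who can force a statement or its negation, a classification also studied by Wang [2026]. We know of no earlier expressive completeness theorem for agentive permissions. The proofs below do not depend on the cited results.

## 3 Syntax and Semantics

We fix a finite set $\mathcal A$ of $n\ge1$ agents and an agent $a\in\mathcal A$. There are at least two propositional variables. Sets of states and actions may be infinite.

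### 3.1 Games and One-Step Modalities

**Definition 1** (Shi, 2024). A ***transition system*** consists of a set of states, a valuation of the propositional variables, and, for each state $s$:

1. a nonempty set $\Delta_i^s$ of actions for each agent $i$;
2. a nonempty set $D_i^s\subseteq\Delta_i^s$ of permitted actions for each agent $i$;
3. a relation $M_s$ between action profiles $\delta\in\prod_i\Delta_i^s$ and states that gives every profile at least one successor.

**Definition 2.** A ***game*** is a function $v:\prod_i\Delta_i\to\{0,\frac12,1\}$, where the sets $\Delta_i$ are nonempty.

1. The ***outcomes*** of $v$ are the pairs $(\delta,1)$ with $v(\delta)>0$ and the pairs $(\delta,0)$ with $v(\delta)<1$.
2. An action has ***type*** $1$ if $v=1$ on all profiles containing it, type $0$ if $v=0$ on all such profiles, and type $\frac12$ otherwise.
3. A ***normed game*** $(v,D)$ also specifies nonempty sets $D_i\subseteq\Delta_i$.

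We compare games with the same action sets pointwise. A state $s$ and a formula $\varphi$ determine a game $v_{s,\varphi}$. Its value at $\delta$ is $1$ if $\varphi$ holds at all successors under $\delta$, is $0$ if $\varphi$ holds at none, and is $\frac12$ otherwise. An action ensures $\varphi$ when its type is $1$, and admits of $\varphi$ when its type is at least $\frac12$.

**Definition 3.** An $m$-ary modality $O$ is ***one-step*** if the truth of $O(\varphi_1,\dots,\varphi_m)$ at $s$ depends only on the sets $\Delta^s_i$ and $D^s_i$ and on which tuples of truth values of $\varphi_1,\dots,\varphi_m$ occur at the successors under each profile. A unary modality $P$ is ***definable through*** a set $\mathcal O$ of modalities if $Pp$ is equivalent, in all transition systems, to a formula built from variables, Boolean connectives, and members of $\mathcal O$.

Thus a unary one-step modality is a property of normed games. A defining formula may nest modalities.

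Every normed game has a ***realisation***. Its root $s$ has the given actions and permitted actions. Each profile $\delta$ leads to two sinks, $\langle\delta,\frac12\rangle$ and $\langle\delta,1\rangle$. At a sink, every agent has the single action $0$ and the state loops. Variable $p$ holds exactly at the sinks $\langle\delta,t\rangle$ with $v(\delta)\ge t$, and all other variables are false everywhere. Then $v_{s,p}=v$ and $v_{s,\neg p}=1-v$.

A ***test*** of $\mathcal O$ is a formula $O(\psi_1,\dots,\psi_m)$ with $O\in\mathcal O$ and all $\psi_j\in\{p,\neg p,\top,\bot\}$.

**Lemma 1.** *Let $\mathcal O$ be a set of one-step modalities. If the roots of two realisations agree on all tests of $\mathcal O$, then they agree on all formulae built from $\mathcal O$.*

*Proof.* By induction, the truth of a formula at a sink depends only on the value of $p$ there. Hence each formula agrees with one of $p,\neg p,\top,\bot$ on the sinks of all realisations. At a root, all variables are false and the arguments of modalities are evaluated only at sinks. So each formula reduces at the roots to a fixed Boolean combination of tests. ∎

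### 3.2 STIT Languages and Permissions

Let $\mathcal C$ be a family of nonempty sets of agents with $\{a\}\in\mathcal C$, and let $B$ be a set of agents with $a\in B$. The language $\Psi(\mathcal C,B)$ is given by
$$\theta:=q\mid d_b\mid\neg\theta\mid\theta\vee\theta\mid\Box\theta\mid[C]\theta\qquad(b\in B,\ C\in\mathcal C).$$
The letter $q$ stands for "the argument holds in the next state". We write $\Diamond$ and $\langle C\rangle$ for the dual operators, and $[i]$ for $[\{i\}]$. The ***individual language*** $\Psi_a$ is the case where $\mathcal C$ consists of all singletons and $B=\{a\}$.

**Definition 4.** At an outcome $(\delta,c)$ of a normed game:

1. $q$ holds if $c=1$;
2. $d_b$ holds if $\delta_b\in D_b$;
3. $\Box\theta$ holds if $\theta$ holds at all outcomes;
4. $[C]\theta$ holds if $\theta$ holds at all outcomes whose profiles agree with $\delta$ on $C$.

Boolean connectives are classical. A ***sentence*** is a Boolean combination of formulae $\Box\theta$. A sentence expresses a property of normed games, so we identify it with a unary one-step modality. Evaluating it on the transitions in $M_s$ would give the same result, because transitions with the same profile and the same value of $q$ satisfy the same formulae. The four forms are
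$$\mathsf{WA}_a=\Diamond(d_a\wedge\langle a\rangle q),\qquad \mathsf{WE}_a=\Diamond(d_a\wedge[a]q),$$
$$\mathsf{SA}_a=\Box(\langle a\rangle q\to d_a),\qquad \mathsf{SE}_a=\Box([a]q\to d_a).$$
By ***Shi's modalities*** we mean these four for each of the $n$ agents.

**Definition 5.** A sentence $\theta$ is a ***weak permission*** of $a$ if:

- (W1) whenever $v\le v'$ and $\theta$ holds in $(v,D)$, it holds in $(v',D)$;
- (W2) for nonempty $Z$ and $Z'$, it holds with $D_a=Z\cup Z'$ iff it holds with $D_a=Z$ or with $D_a=Z'$.

It is a ***strong permission*** of $a$ if:

- (S1) whenever $v\le v'$ and $\theta$ holds in $(v',D)$, it holds in $(v,D)$;
- (S2) for $Z\cap Z'\ne\varnothing$, it holds with $D_a=Z\cap Z'$ iff it holds both with $D_a=Z$ and with $D_a=Z'$.

In (W2) and (S2), the game and the norms of the other agents are fixed. A ***permission*** is a weak or a strong permission.

The realisations of games $v\le v'$ with the same norms differ only in the truth set of $p$, which grows. Hence (W1) and (S1) are the semantic forms of the monotonicity and anti-monotonicity rules. For the same reason, (W1) holds whenever $q$ occurs only positively.

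Statements (N) and (C) are the weak permissions $\Diamond(d_a\wedge[a](d_b\to q))$ and $\Diamond(d_a\wedge[\{a,b\}]q)$. Statement (R) is $\Box\langle b\rangle(d_a\wedge q)$, which violates (W2).

## 4 Expressive Completeness

A ***power condition*** is a sentence built by $\wedge$ and $\vee$ from
$$\top,\quad\bot,\quad\Diamond q,\quad\Box q,\quad\Diamond[i]q,\quad\Box\langle i\rangle q\qquad(i\in\mathcal A).$$
Power conditions do not mention norms.

**Theorem 1** (normal form). *A sentence of $\Psi_a$ is a weak permission of $a$ iff it is equivalent to*
$$\gamma_0\vee(\gamma_1\wedge\mathsf{WA}_a)\vee(\gamma_2\wedge\mathsf{WE}_a)\tag{1}$$
*for some power conditions $\gamma_j$. It is a strong permission of $a$ iff it is equivalent to*
$$\neg\gamma_0\wedge(\gamma_1\to\mathsf{SA}_a)\wedge(\gamma_2\to\mathsf{SE}_a)\wedge(\gamma_3\to\Box d_a)\tag{2}$$
*for some power conditions $\gamma_j$. In particular, $\Psi_a$ contains finitely many permissions of $a$ up to equivalence, and all are definable through Shi's modalities.*

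The idea of the proof is to place a game between a sparse game and a dense game that STIT logic cannot tell apart. The symmetry of the sparse game then shows that a permission treats all actions of type $\frac12$ alike.

### 4.1 Regular Properties

**Definition 6.** A ***morphism*** $f:v\to v'$ is a family of surjections $f_i:\Delta_i\to\Delta_i'$ such that:

1. if $(\delta,c)$ is an outcome of $v$, then $(f\delta,c)$ is an outcome of $v'$;
2. if $x\in\Delta_i$ and $(\varepsilon,c)$ is an outcome of $v'$ with $\varepsilon_i=f_i(x)$, then $v$ has an outcome $(\delta,c)$ with $\delta_i=x$ and $f\delta=\varepsilon$.

Any family of surjections with $v=v'\circ f$ is a morphism. For example, let $\hat v$ be the game in which $a$ has the action set $\Delta_a\times\{1,2\}$ and the second coordinate is ignored. Both the projection $\hat v\to v$ and the swap of the two copies are morphisms.

**Lemma 2.** *Let $f:v\to v'$ be a morphism. A sentence of $\Psi_a$ holds in $v'$ with $D_a=Z$ iff it holds in $v$ with $D_a=f_a^{-1}(Z)$.*

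*Proof.* By induction, $(\delta,c)$ and $(f\delta,c)$ satisfy the same formulae. The case of $[i]$ uses the two clauses of Definition 6. The case of $\Box$ uses that the map on outcomes is onto, which follows from clause 2 and the surjectivity of the maps $f_i$. ∎

The next notion lets us treat weak and strong permissions together.

**Definition 7.** A property $Q(v,Z)$ of a game $v$ and an arbitrary set $Z\subseteq\Delta_a$ is ***regular*** if:

- (Q1) $Q(v',Z)$ iff $Q(v,f_a^{-1}(Z))$, for each morphism $f:v\to v'$;
- (Q2) $Q(v,Z)$ and $v\le v'$ imply $Q(v',Z)$;
- (Q3) $Q(v,Z\cup Z')$ iff $Q(v,Z)$ or $Q(v,Z')$.

By (Q3), a regular property is preserved when $Z$ grows.

**Lemma 3.** *For each weak permission $\theta\in\Psi_a$, there is a regular $Q$ such that $\theta$ holds in $(v,D)$ iff $Q(v,D_a)$. For each strong permission $\theta\in\Psi_a$, there is a regular $Q$ such that $\theta$ fails in $(v,D)$ iff $Q(v,\Delta_a\setminus D_a)$.*

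*Proof.* In the weak case, let $Q(v,Z)$ say that $Z\neq\varnothing$ and $\theta$ holds with $D_a=Z$. Regularity follows from Lemma 2, (W1), and (W2).

In the strong case, let $Q(v,Z)$ say that $\theta$ fails in $\hat v$ when the set of non-permitted actions of $a$ is $Z\times\{1\}$. The second copies are always permitted, so this makes sense for every $Z$. A morphism $v\to v'$ induces a morphism $\hat v\to\hat v'$ that keeps the second coordinate. Regularity thus follows from Lemma 2, (S1), and (S2).

Now let $Z\ne\Delta_a$. By Lemma 2, $\theta$ fails in $v$ with non-permitted set $Z$ iff it fails in $\hat v$ with non-permitted set $Z\times\{1,2\}$. By (S2), this happens iff it fails with $Z\times\{1\}$ or with $Z\times\{2\}$. Swapping the copies shows that each alternative is equivalent to $Q(v,Z)$. ∎

In Lemmas 4, 5, and 8, $Q$ is any regular property.

**Lemma 4.** *If the maps $f_i$ are surjective and $v=v'\circ f$, then $Q(v,Z)$ iff $Q(v',f_a(Z))$.*

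*Proof.* Put $Y=f_a(Z)$. The forward direction follows from $Z\subseteq f_a^{-1}(Y)$, (Q3), and (Q1).

Conversely, assume $Q(v',Y)$. Then $Q(\hat v',Y\times\{1,2\})$ by (Q1). By (Q3) and the swap, $Q(\hat v',Y\times\{1\})$. Let $g_i=f_i$ for $i\ne a$, and let
$$g_a(x,j)=\begin{cases}(f_a(x),2),&\text{if }x\in f_a^{-1}(Y)\setminus Z,\\ (f_a(x),j),&\text{otherwise.}\end{cases}$$
These maps are surjective, $\hat v=\hat v'\circ g$, and $g_a^{-1}(Y\times\{1\})=Z\times\{1\}$. Hence $Q(\hat v,Z\times\{1\})$ by (Q1). The forward direction, applied to the projection $\hat v\to v$, gives $Q(v,Z)$. ∎

**Definition 8.** A ***simulation*** from $v$ to $v'$ is a family of relations $R_i\subseteq\Delta_i\times\Delta'_i$, each with full domain and full range, such that $v(\delta)\le v'(\varepsilon)$ whenever $\delta_iR_i\varepsilon_i$ for all $i$. We write $v\sqsubseteq v'$ if one exists.

**Lemma 5.** *Suppose that a simulation from $v$ to $v'$ relates each action in $Z$ to some action in $Z'$. Then $Q(v,Z)$ implies $Q(v',Z')$.*

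*Proof.* Use the relations $R_i$ as action sets, and let $f$ and $f'$ be the two families of projections. They are surjective, and $v\circ f\le v'\circ f'$. The set $U=R_a\cap(Z\times Z')$ satisfies $f_a(U)=Z$ and $f'_a(U)\subseteq Z'$. By Lemma 4, (Q2), Lemma 4 again, and (Q3),
$$Q(v,Z)\Rightarrow Q(v\circ f,U)\Rightarrow Q(v'\circ f',U)\Rightarrow Q(v',f'_a(U))\Rightarrow Q(v',Z').$$
∎

### 4.2 Standard Games

This subsection does not involve norms, and it applies to any finite nonempty set of players.

Let $A^+(v)$ be the set of agents with an action of type $1$, and $A^-(v)$ the set of agents with an action of type $0$. The pair is the ***power profile*** of $v$. If $i\in A^+(v)$ and $j\in A^-(v)$, then $i=j$, because no action profile has both value $1$ and value $0$.

**Definition 9.** Fix the power profile $(A^+,A^-)$ of some game and a nonempty set $K$. Give every agent the actions in $K$. Give the agents in $A^+$ a further action $+$, and the agents in $A^-$ a further action $-$. The ***standard games*** $L_K$ and $H_K$ have the following values.

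| Action profile | $L_K$ | $H_K$ |
|---|---|---|
| contains $+$ | $1$ | $1$ |
| contains $-$ | $0$ | $0$ |
| $(k,\dots,k)$ with $k\in K$ | $\frac12$ | $\frac12$ |
| any other | $0$ | $1$ |

No action profile contains both $+$ and $-$, so these games are well defined. We call $\{-\}$, $K$, and $\{+\}$ the ***blocks*** of level $0$, $\frac12$, and $1$. For $K=\{*\}$, the last row does not occur and the two games coincide. We denote this game by $G$.

**Lemma 6.** *Each surjection $g:K\to J$, extended to fix $+$ and $-$ and applied to every agent, is a morphism $L_K\to L_J$ and a morphism $H_K\to H_J$.*

*Proof.* The value $L_J(g\delta)$ is either $L_K(\delta)$ or $\frac12$. This gives clause 1 of Definition 6. For clause 2, choose a right inverse $r$ of $g$ with $r(g(x))=x$. Since $r$ is injective and fixes $+$ and $-$, we have $L_K(r\varepsilon)=L_J(\varepsilon)$. So $\delta=r\varepsilon$ is as required. The proof for $H_K$ is the same. ∎

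**Lemma 7.** *Consider the standard games for $(A^+,A^-)$, and let $v$ be a game.*

1. *Suppose that $v$ is not constantly $1$, $A^+(v)\subseteq A^+$, and $A^-\subseteq A^-(v)$. Then $v\sqsubseteq H_K$ for some $K$. The simulation relates each action of $v$ of type $t$ to a member of each of its agent's blocks of level at least $t$.*
2. *Suppose that $v$ is not constantly $0$, $A^+\subseteq A^+(v)$, and $A^-(v)\subseteq A^-$. Then $L_K\sqsubseteq v$ for some $K$. The simulation relates each action of $v$ of type $t$ to a member of each of its agent's blocks of level at most $t$.*

*Proof.* For item 1, let $K$ be the set of action profiles $k$ with $v(k)<1$. For an action $x$ of agent $i$ in $v$ and an action $y$ of $i$ in $H_K$, put $xR_iy$ when
$$y=+,\qquad\text{or}\qquad x\text{ has type }0,\qquad\text{or}\qquad y\in K\text{ and }y_i=x.$$
An action of type below $1$ occurs in some profile in $K$, and the claim about blocks follows. The domain is full because, in addition, every agent with an action of type $1$ has the action $+$. The range is full because $+$ is related to everything, $k$ is related to $k_i$, and every agent with the action $-$ has an action of type $0$ in $v$.

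Let $\delta_iR_i\varepsilon_i$ for all $i$. If $\delta$ contains an action of type $0$, then $v(\delta)=0$. Otherwise, $\varepsilon$ does not contain $-$. Then either $H_K(\varepsilon)=1$, or $\varepsilon=(k,\dots,k)$ for some $k\in K$. In the latter case $\delta=k$, so $v(\delta)\le\frac12=H_K(\varepsilon)$. In all cases $v(\delta)\le H_K(\varepsilon)$.

Item 2 follows by applying item 1 to $1-v$ and exchanging $+$ and $-$. ∎

### 4.3 Proof of the Normal Form

Let $z_t$ say that $Z$ contains an action of type at least $t$. The ***basic facts*** about a pair $(v,Z)$ are $z_0$, $z_{1/2}$, $z_1$, $\Diamond q$, $\Box q$, and the sentences $\Diamond[i]q$ and $\Box\langle i\rangle q$ for $i\in\mathcal A$.

**Lemma 8.** *If every basic fact true of $(v,Z)$ is true of $(v',Z')$, then $Q(v,Z)$ implies $Q(v',Z')$.*

*Proof.* Assume $Q(v,Z)$ and split $Z$ by type. By (Q3), we may assume that $Z$ is empty or that all its actions have one type $t$. In the second case, the fact $z_t$ provides an action $z'\in Z'$ of some type $t'\ge t$.

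If $v$ is constantly $1$, then so is $v'$, by the fact $\Box q$. If $v'$ is constantly $0$, then so is $v$, by the fact $\Diamond q$. In both cases the full relations form a simulation and Lemma 5 applies. Suppose that neither case occurs.

The facts $\Diamond[i]q$ and $\Box\langle i\rangle q$ give $A^+(v)\subseteq A^+(v')$ and $A^-(v')\subseteq A^-(v)$. Take the standard games for the power profile of $v'$. By Lemmas 6 and 7, there are sets $K$ and $K'$ with
$$v\;\sqsubseteq\;H_K\;\longrightarrow\;G\;\longleftarrow\;L_{K'}\;\sqsubseteq\;v'.$$
In each standard game, mark the block of level $t'$ of agent $a$, or mark nothing if $Z$ is empty. The block exists because $z'$ has type $t'$. By Lemma 5 and item 1 of Lemma 7, $Q$ holds for $H_K$ with its marked set. By Lemma 6 and (Q1), it holds for $G$, and hence for every $L_J$, with their marked sets.

If $Z$ is empty or $t'\ne\frac12$, then the marked set of $L_{K'}$ is empty or consists of one action, which is related to $z'$ by item 2 of Lemma 7. Lemma 5 gives $Q(v',Z')$.

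Finally, let $t'=\frac12$ and choose $k\in K'$ related to $z'$. By Lemma 5, it suffices to prove $Q(L_{K'},\{k\})$. This is already known if $K'=\{k\}$. Otherwise, start from $Q(L_{\{1,2\}},\{1,2\})$. Exchanging $1$ and $2$ is a morphism by Lemma 6, so (Q3) and (Q1) give $Q(L_{\{1,2\}},\{1\})$. Now apply Lemma 6 and (Q1) to the surjection $K'\to\{1,2\}$ that sends only $k$ to $1$. ∎

*Proof of Theorem 1.* Power conditions are monotone and do not contain $d_a$. Hence sentences (1) and (2) satisfy the respective laws.

Conversely, given a permission, take $Q$ from Lemma 3. For each pair satisfying $Q$, form the conjunction of the basic facts true of it. There are finitely many such conjunctions, and $Q$ is equivalent to their disjunction by Lemma 8. Since $z_1$ implies $z_{1/2}$, which implies $z_0$, the disjunction can be written as
$$\gamma_0\vee(\gamma_1\wedge z_{1/2})\vee(\gamma_2\wedge z_1)\vee(\gamma_3\wedge z_0)$$
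with power conditions $\gamma_j$. For $Z=D_a$, the facts $z_{1/2}$, $z_1$, $z_0$ are $\mathsf{WA}_a$, $\mathsf{WE}_a$, $\top$. This gives (1). For $Z=\Delta_a\setminus D_a$, they are $\neg\mathsf{SA}_a$, $\neg\mathsf{SE}_a$, $\neg\Box d_a$. Negating the disjunction gives (2).

For definability, take the argument $p$. Then $\Diamond q$ is $\mathsf{WA}_ap\vee\neg\mathsf{SA}_ap$, and $\Diamond[i]q$ is $\mathsf{WE}_ip\vee\neg\mathsf{SE}_ip$. The sentences $\Box q$ and $\Box\langle i\rangle q$ are the negations of these two formulae with $\neg p$ in place of $p$. Lastly, $\Box d_a$ is $\mathsf{SA}_a\top$. ∎

The syntax of $\Psi_a$ was used only in Lemma 2. The normal forms therefore hold for every property of $(v,D_a)$ that is invariant under morphisms and obeys the laws of Definition 5.

## 5 Minimality

Shi proved that none of the four forms can be dropped. This does not exclude a shorter list of different forms. For instance, a permission of shape (1) can act as $\mathsf{WA}_a$ in some games and as $\mathsf{WE}_a$ in others. We first show that such mixtures save nothing.

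**Theorem 2** (minimality among permissions). *Suppose that each member of $\mathcal O$ is a permission of some agent $i$ in the language $\Psi_i$, and that Shi's modalities are definable through $\mathcal O$. Then $\mathcal O$ contains at least two weak and two strong permissions of every agent, and $|\mathcal O|\ge4n$.*

*Proof.* Fix an agent $a$. Let $v$ be the game in which $a$ has two actions of each of the three types and every other agent has one action. We vary $D_a$ over nonempty proper subsets of $\Delta_a$.

The games $v$ and $1-v$ are isomorphic, so they satisfy the same power conditions. Also, $\mathsf{WE}_a$ implies $\mathsf{WA}_a$, and $\mathsf{SA}_a$ implies $\mathsf{SE}_a$. By Theorem 1, each weak permission of $a$ therefore behaves, on both $p$ and $\neg p$, as a fixed one of $\top,\bot,\mathsf{WA}_a,\mathsf{WE}_a$. Each strong permission of $a$ behaves as a fixed one of $\top,\bot,\mathsf{SA}_a,\mathsf{SE}_a$. Tests with argument $\top$ or $\bot$ do not vary with $D_a$, and neither do permissions of other agents.

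Let $Z_t$ contain one action of each type at most $t$. Its complement contains all three types. Consider the eight formulae that apply one of the four forms for $a$ to $p$ or $\neg p$. Each change below affects exactly one of them.

| Change | Formula affected |
|---|---|
| permitted set from $Z_0$ to $Z_{1/2}$ | $\mathsf{WA}_ap$ |
| permitted set from $Z_{1/2}$ to $Z_1$ | $\mathsf{WE}_ap$ |
| non-permitted set from $Z_0$ to $Z_{1/2}$ | $\mathsf{SA}_ap$ |
| non-permitted set from $Z_{1/2}$ to $Z_1$ | $\mathsf{SE}_ap$ |

By Lemma 1, each change affects a test of $\mathcal O$. Thus $\mathcal O$ contains four permissions of $a$ that behave as the four forms. They depend on $D_a$, so they are not counted for any other agent. ∎

Three forms per agent remain insufficient when STIT definability and the laws (W2) and (S2) are given up.

**Theorem 3** (no three forms). *Let $\mathcal O$ be a set of unary one-step modalities, each monotone or anti-monotone. If Shi's modalities are definable through $\mathcal O$, then $|\mathcal O|\ge 3n+1$.*

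*Proof.* Give every agent the permitted actions $1,2$ and the non-permitted actions $3,4$. For nonempty sets $Y_i$ of actions, consider the game with value $\frac12$ on $\prod_iY_i$ and value $0$ elsewhere. The actions in $Y_i$ have type $\frac12$, and the others have type $0$.

Let $v_0=0$, and let $v_1$ be the game with all $Y_i=\{1\}$. This step changes $\mathsf{WA}_ap$. For each agent $i$ in turn, add $2$, then $3$, then $4$ to $Y_i$. These steps change $\mathsf{WE}_i\neg p$, $\mathsf{SA}_ip$, and $\mathsf{SE}_i\neg p$, respectively. They end at the constant game $v_{3n+1}=\frac12$. Put $v_{6n+2-j}=1-v_j$ for $j\le3n$.

We obtain a chain $v_0\le\dots\le v_{6n+2}$ in which every step changes one of Shi's modalities at $p$ or at $\neg p$. By Lemma 1, every step changes a test of $\mathcal O$. For $O\in\mathcal O$, the tests $O\top$ and $O\bot$ never change, while $Op$ and $O\neg p$ change at most once each. Hence $2|\mathcal O|\ge6n+2$. ∎

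The monotonicity assumption cannot be removed.

**Proposition 1.** *Shi's modalities are definable through a set of $3n$ unary one-step modalities.*

*Proof.* For an agent $i$, record the least and greatest types of its permitted actions. Do the same for its non-permitted actions, or record that there are none. There are $6\cdot7=42$ records, and the record determines the four modalities of $i$.

Replacing $p$ by $\neg p$ induces an involution $r\mapsto\bar r$ on records, with $2\cdot3=6$ fixed points and $18$ two-element orbits. The set $\{0,1\}^3$ has $8$ elements and $28$ two-element subsets. Choose a map $h$ from records to $\{0,1\}^3$ that is injective on the fixed points and sends the other orbits to distinct two-element sets. Then $(h(r),h(\bar r))$ determines $r$. The three coordinates of $h$ are the required modalities for $i$. ∎

## 6 Coalitions and the Norms of Other Agents

We now consider all languages $\Psi(\mathcal C,B)$. Recall that $\{a\}\in\mathcal C$ and $a\in B$.

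**Definition 10.** The pair $(\mathcal C,B)$ is ***tame*** if at least one of the following holds:

1. the members of $\mathcal C$ are pairwise disjoint and $B=\{a\}$;
2. there is a set $N$ of agents with $B\subseteq N$ such that the members of $\mathcal C$ contained in $N$ form a chain, while the other members contain $N$ and pairwise intersect in exactly $N$.

**Theorem 4** (classification). *Consider the permissions of $a$ in $\Psi(\mathcal C,B)$.*

1. *They are all definable through Shi's modalities iff all members of $\mathcal C$ are singletons and $B=\{a\}$.*
2. *If $(\mathcal C,B)$ is tame, then there are finitely many of them up to equivalence.*
3. *If $(\mathcal C,B)$ is not tame, then no finite set of one-step modalities, of any arities, defines them all. This holds already for the weak permissions that are implied by $\mathsf{WE}_a$ and imply $\mathsf{WA}_a$.*

Item 2 is proved in Appendix A. We prove the other two here.

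*Proof of item 1.* One direction is Theorem 1. For the other, note that the tests of Shi's modalities depend only on which types occur among the permitted and the non-permitted actions of each agent. In the following games, two named agents have the actions $0,1$, every other agent has one action, and all actions have type $\frac12$.

Suppose that $C\in\mathcal C$ contains distinct agents $b$ and $c$. Permit all actions. The weak permission $\Diamond(d_a\wedge[C]q)$ holds in the game with value $1$ when $\delta_b=\delta_c$ and value $0$ otherwise. It fails in the constant game $\frac12$.

Suppose that $b\in B\setminus\{a\}$, and let $D_a=D_b=\{0\}$. The weak permission $\Diamond(d_a\wedge d_b\wedge q)$ holds in the constant game $\frac12$. It fails once the value at $\delta_a=\delta_b=0$ is lowered to $0$.

In both cases, Lemma 1 gives undefinability. ∎

**Lemma 9.** *If $(\mathcal C,B)$ is not tame, then at least one of the following holds:*

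- (i) *there are $C,C',E\in\mathcal C$ such that $C\ne C'$ and $C\cap C'$ is incomparable with $E$ under inclusion;*
- (ii) *there are incomparable $E,F\in\mathcal C$ and an agent $b\in B\setminus\{a\}$ with $b\notin F$.*

*Proof.* Suppose that both fail. If $\mathcal C$ is a chain, then the pair is tame with $N=\mathcal A$. Assume that it is not a chain.

A non-maximal member equals its intersection with a larger member, so it is comparable with every member. Thus the non-maximal members form a chain and lie inside every maximal member, and there are at least two maximal members. The intersection of two distinct maximal members contains no maximal member, so it lies inside all of them. Hence all these intersections equal one set $N$.

Since (ii) fails, $B\setminus\{a\}\subseteq N$. If $\{a\}$ is not maximal, then $a\in N$ and clause 2 of Definition 10 holds. If $\{a\}$ is maximal, then $N=\varnothing$ and clause 1 holds. ∎

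*Proof of item 3.* We will choose coalitions $E,F\in\mathcal C$ and agents $i\in F\setminus E$ and $j\in E\setminus F$.

In the *staircase* of size $m\ge2$, agents $i$ and $j$ have the actions $1,\dots,m$, and all other agents have one action. The value is $\frac12$ if $\delta_i-\delta_j\in\{0,1\}$, and $0$ otherwise. In the *staircase with a switch*, an agent $\ell\notin E\cup F$ has the actions $0,1$. If $\delta_\ell=0$, the values are as before. If $\delta_\ell=1$, the value is $\frac12$ at $\delta_i=\delta_j=1$, and $0$ elsewhere. All actions are permitted unless stated otherwise.

We will also choose a formula $\mu$, positive in $q$ and without $d_a$, such that for every $m$,
$$q\wedge\mu\text{ holds at some outcome, and only at outcomes with }\delta_j=1.\tag{3}$$
By Lemma 9, there are four cases.

*Case 1:* (i) holds and $E$ meets the symmetric difference of $C$ and $C'$. Say $j\in E\cap(C\setminus C')$. Take $F=C'$ and $i\in(C\cap C')\setminus E$. Use the staircase with the value at $\delta_i=\delta_j=1$ raised to $1$. Since $i,j\in C$, the formula $\mu=[C]q$ holds exactly at that profile.

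*Case 2:* (i) holds and $E$ does not meet this symmetric difference. Say $\ell\in C\setminus C'$. Take $F=C'$, $i\in(C\cap C')\setminus E$, and $j\in E\setminus(C\cap C')$. Then $j\notin C\cup C'$ and $\ell\notin E\cup F$. Use the staircase with a switch. Here $\langle C\rangle q$ holds iff $\delta_\ell=0$ or $\delta_i=1$. So $\mu=[C']\langle C\rangle q$ holds iff $\delta_i=1$, which gives (3).

*Case 3:* (ii) holds and $b\in E$. Take $j=b$ and any $i\in F\setminus E$. Use the staircase with $D_b=\{1\}$, and let $\mu=d_b$.

*Case 4:* (ii) holds and $b\notin E$. Take $\ell=b$, any $i\in F\setminus E$, and any $j\in E\setminus F$. Use the staircase with a switch, with $D_b=\{1\}$, and let $\mu=d_b$.

In each case, define
$$\rho_1=\langle E\rangle(q\wedge\mu),\qquad\rho_{k+1}=\langle E\rangle\big(q\wedge\langle F\rangle(q\wedge\rho_k)\big).$$
In these games, $\langle E\rangle$ fixes only $\delta_j$, and $\langle F\rangle$ fixes only $\delta_i$. We claim that $\rho_k$ holds iff $\delta_j\le k$. For $k=1$, this follows from (3). If the claim holds for $k$, then $\langle F\rangle(q\wedge\rho_k)$ holds iff $\delta_i\le k+1$, and so $\rho_{k+1}$ holds iff $\delta_j\le k+1$.

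Since $\rho_k$ is positive in $q$ and does not contain $d_a$, the sentence
$$\theta_k=\mathsf{WE}_a\vee(\mathsf{WA}_a\wedge\Box\rho_k)$$
is a weak permission between $\mathsf{WE}_a$ and $\mathsf{WA}_a$. In our games, all actions of $a$ are permitted, so $\mathsf{WA}_a$ holds. At most one profile has value $1$ and each action occurs in at least two profiles, so $\mathsf{WE}_a$ fails. Thus $\theta_k$ holds in the game of size $m$ iff $m\le k$.

A finite set $\mathcal O$ has finitely many tests, so the games of some two sizes $m<m'$ agree on all of them. But $\theta_m$ separates these games. By Lemma 1, it is not definable through $\mathcal O$. ∎

In particular, adding to $\Psi_a$ one coalition with two or more members, or one constant $d_b$ with $b\ne a$, rules out every finite list. The next result shows that both laws of weak permission are needed as well.

**Proposition 2.** *Let $n\ge2$. No finite set of one-step modalities defines all sentences of $\Psi_a$ that satisfy* (W1) *and are preserved when $D_a$ grows. The same is true of the sentences of $\Psi_a$ that satisfy* (W2).

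*Proof.* Let $b\ne a$. For the first claim, use the staircase with $E=\{a\}$, $F=\{b\}$, $D_a=\{1\}$, and $\mu=d_a$. The sentence $\Box\rho_k$ is positive in $q$ and $d_a$, and it holds iff $m\le k$.

For the second claim, we adapt the classical example showing that $\mathsf{S5}^2$ is not locally finite. Let $a$ and $b$ have the actions $1,\dots,m$, and all other agents one action. The value is $1$ if $\delta_a\ge\delta_b$, and $0$ otherwise. Put $\sigma_0=\bot$ and $\sigma_{k+1}=[a](q\to[b](q\vee\sigma_k))$. By induction, $\sigma_k$ holds iff $\delta_a\le k$. With $D_a=\{m\}$, the sentence $\Diamond(d_a\wedge\sigma_k)$ holds iff $m\le k$, and it satisfies (W2).

In both cases, conclude by Lemma 1 as above. ∎

## 7 Conclusion and Future Research

Among one-step modalities that obey the laws of Definition 5, Shi's four forms define everything that individual STIT logic can express with an agent's own norms. No three monotone or anti-monotone unary forms per agent can replace them. When coalitions or the norms of other agents are available, a finite list exists exactly in the tame cases.

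Two questions are not settled here. Our proofs require the laws to hold in non-deterministic systems, and the classification may change if they are required only in deterministic ones. We have also classified only permissions with one argument. Conditional permissions have two, and it would be interesting to know which laws give them a finite basis.

# Technical Appendix

## A Proof of Item 2 of Theorem 4

### A.1 Disjoint Coalitions

Suppose that clause 1 of Definition 10 holds. Regard each $C\in\mathcal C$ as one player with action set $\prod_{i\in C}\Delta_i$. A game $v$ induces a game for these players, whose outcomes are the restrictions to $\bigcup\mathcal C$ of the outcomes of $v$. A sentence $\theta$ becomes a sentence $\theta'$ of the individual language of the player $\{a\}$.

Restriction maps outcomes onto outcomes and preserves $q$ and $d_a$. Two outcomes agree on $C\in\mathcal C$ iff their restrictions do. Hence $\theta$ holds in $v$ iff $\theta'$ holds in the induced game.

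Every game for the new players is induced by some game: give the whole choice of $C$ to one of its members, and one action to every other agent. This construction preserves the pointwise order. So $\theta'$ is a permission whenever $\theta$ is. By Theorem 1, there are finitely many such $\theta'$ up to equivalence, and each determines $\theta$.

### A.2 Coalitions with a Common Core

Suppose that clause 2 holds. The negation of a strong permission satisfies (W1), so it suffices to show that there are finitely many sentences satisfying (W1) up to equivalence. Let $\theta$ be such a sentence. Write the members of $\mathcal C$ not contained in $N$ as $N\cup P_1,\dots,N\cup P_r$, where the sets $N,P_1,\dots,P_r$ are pairwise disjoint.

A ***bundle*** consists of action sets and permitted sets for the agents in $N$, together with a game $v_x$ for the players $P_1,\dots,P_r$ for each joint action $x$ of $N$. The action sets of $v_x$ may depend on $x$. Formulae are evaluated at triples $(x,\delta,c)$, where $(\delta,c)$ is an outcome of $v_x$:

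- $q$ holds if $c=1$, and $d_b$ holds if $x_b\in D_b$, which makes sense because $B\subseteq N$;
- $\Box$ ranges over all triples;
- for $C\subseteq N$, the operator $[C]$ fixes the restriction $x_C$;
- the operator $[N\cup P_j]$ fixes $x$ and the action of $P_j$.

A normed game $(v,D)$ induces a bundle, in which the outcomes of $v_x$ are the restrictions of the outcomes of $v$ that extend $x$. As in Appendix A.1, the game and its bundle satisfy the same sentences. In the next two claims, the two bundles have the same actions and permitted actions for $N$.

**Claim 1.** *If there is a morphism $v_x\to v'_x$ for every $x$, then the two bundles satisfy the same sentences.*

*Proof of Claim.* Repeat the induction of Lemma 2, keeping $x$ unchanged. For $\Box$ and for $[C]$ with $C\subseteq N$, use that each morphism is onto on outcomes. For $[N\cup P_j]$, use the two clauses of Definition 6. ⊠

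**Claim 2.** *If $v_x\sqsubseteq v'_x$ for every $x$ and $\theta$ holds in the first bundle, then it holds in the second.*

*Proof of Claim.* Let $(R^x_j)_{j\le r}$ be the simulation for $x$. Give one member of $P_j$ the action set $\prod_xR_j^x$, and give every other agent outside $N$ one action. Permit all actions of agents outside $N$.

Define games $w$ and $w'$ as follows. When $N$ plays $x$, take the $x$-coordinate of the action of each $P_j$, which is a pair in $R_j^x$. Let $w$ apply $v_x$ to the first components, and let $w'$ apply $v'_x$ to the second components. Then $w\le w'$, and the projections are morphisms $w_x\to v_x$ and $w'_x\to v'_x$. The statement follows from Claim 1 and (W1). ⊠

We now replace each $v_x$ by a game $G_x$ from a fixed finite list. If $r=0$, then $v_x$ is one of three values and we take $G_x=v_x$.

Let $r\ge1$. If $v_x$ is constantly $0$ or constantly $1$, let $L_x$, $H_x$, and $G_x$ all be the game with one profile and that value. Otherwise, apply Lemmas 6 and 7 with the power profile of $v_x$. In both cases we obtain games with
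$$G_x\longleftarrow L_x\sqsubseteq v_x\sqsubseteq H_x\longrightarrow G_x.$$
By Claims 1 and 2, $\theta$ has the same truth value in the bundles $(v_x)_x$ and $(G_x)_x$.

Let $\varnothing=C_0\subsetneq\dots\subsetneq C_m=N$ consist of $\varnothing$, $N$, and the members of $\mathcal C$ contained in $N$. The *label* of a joint action $x$ of $C_m$ is the pair formed by $G_x$ and $\{b\in B\mid x_b\in D_b\}$. For $k<m$, the label of a joint action of $C_k$ is the set of labels of its extensions to $C_{k+1}$. At each level there are finitely many possible labels.

Across all bundles of the form $(G_x)_x$, the truth of a formula at $(x,\delta,c)$ depends only on $(\delta,c)$ and on the labels of $x_{C_0},\dots,x_{C_m}$. We check this by induction on the formula. The atomic and Boolean cases are immediate. For $[N\cup P_j]$, the labels stay fixed and the accessible outcomes are determined by $G_x$ and $\delta$. For $[C_k]$, including $\Box=[C_0]$, the labels up to level $k$ stay fixed. The label at level $k$ determines which sequences of later labels, and hence which outcomes, are accessible.

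Therefore the truth of $\theta$ in a normed game depends only on the label of the empty joint action. This label does not depend on $\theta$ and ranges over a fixed finite set. So there are finitely many such $\theta$ up to equivalence. ∎
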